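# A Square-Root Law for Revising Tree-Like Domain Theories

Claude

*Autonomous unpublished manuscript*

## Abstract

A propositional domain theory that needs $k$ repairs from a given list can be corrected by trying all $n^{O(k)}$ sets of repairs, where $n$ is the size of the theory and the list. We show that this search can be avoided for tree-like theories of any depth, under any distribution of examples, if the output may be any accurate theory. Time $n^{O(\sqrt k)}$ and $k^{O(\sqrt k)}\log n$ examples suffice.

More generally, let the expert's bias give each repair a cost in bits, and let $R$ and $R_2$ bound the sum and the Euclidean norm of the costs of the needed repairs. For every $d\ge2$, revision is possible with $d^{O(d)}R$ examples in time $2^{O(R/d+R_2)}\mathrm{poly}(n)$. For statistical query algorithms, the first term of this exponent is optimal in the worst case up to a factor $O(\log d)$, and the second up to a constant.

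Finally, suppose the flaws occur independently of each other and of the example distribution, with known probabilities at most $1/2$ and expected number $k\ge 2$. The time then falls to $n^{O(k^\gamma)}$, where $\gamma=\log_2(\sqrt5-1)<0.306$, and is quasi-polynomial for fixed depth. The exponent $\gamma$ is optimal for mean-square approximation from a fixed linear space. These bounds are for constant accuracy and confidence.

## 1. Introduction

A rule base written by an expert is seldom right in every detail, but it is usually too good to discard. Theory revision uses classified examples to correct it. The hope is that the effort will be governed by how wrong the theory is, and only mildly by how large it is.

Take the following theory for a lender.

*grant-loan ← solvent ∧ ¬risky*
*solvent ← salaried ∧ homeowner*
*solvent ← guarantor*
*risky ← new-customer ∧ ¬salaried*

Perhaps *homeowner* is superfluous, or a clause for *risky* is missing. An example reveals only whether the loan should be granted. In a deep theory, therefore, one flaw can conceal another, and it may seem that all combinations of flaws must be considered.

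Koppel, Feldman and Segre (1994) measured how wrong a theory is by *radicality*, the negative logarithm of the prior probability of the needed revision. They proved that their algorithm, PTR, fits the given examples under certain conditions, and they tested its accuracy on new examples experimentally. We ask how much time, and how many examples, a revision of given radicality requires. We treat tree-like theories, the class for which they derived their update rule.

### 1.1. Two Baselines

One approach is to search for the flaws. If $k$ repairs are needed, any $k$ repairs that fit $O(k\log n)$ random examples will probably generalize (Mooney, 1995). Exhaustive search finds such repairs in time $n^{O(k)}$, and finding a best revision is intractable in general (Greiner, 1999). The known efficient methods address other settings. Argamon-Engelson and Koppel (1998) fit given examples by patching prescribed components. Goldsmith et al. (2004) revise read-once formulas and other classes by asking queries.

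A second approach is to ignore the theory. Formulas with $s$ leaves have approximating polynomials of degree $O(\sqrt s)$ (Reichardt, 2011), so they can be learned in time $n^{O(\sqrt s)}$. Here the exponent depends on the size of the whole theory, however few its flaws.

We know of no earlier guarantee that improves on both baselines for deep theories and arbitrarily distributed examples.

### 1.2. Revision Without Locating the Flaws

We show that the effects of the flaws can be corrected much faster than exhaustive search can locate them. For tree-like theories:

(1) Any $k$ flaws can be corrected in time $n^{O(\sqrt k)}$. Under a general bias, their costs enter the exponent through their Euclidean norm (Theorem 1).

(2) Examples can be traded for time. Until the Euclidean bound is reached, and up to logarithmic factors, the product of the two exponents is the radicality (Theorem 1).

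(3) Statistical query algorithms cannot do essentially better, whatever the profile of costs (Theorem 2).

(4) For flaws drawn from the bias, $\sqrt k$ can be replaced by $k^{0.306}$ (Theorems 3 and 4).

Several tools are borrowed. Cutting a formula into pieces goes back to Spira (1971), and Kabanets et al. (2020) apply Reichardt's theorem to formulas with complex leaves. Klivans and Servedio (2006) used polynomials to trade time for examples when learning decision lists. The fitting procedure follows Trevisan, Tulsiani and Vadhan (2009). Item (4) applies the low-degree method of Linial, Mansour and Nisan (1993) to the flaws instead of the observables, in an average-case model like that of Nanashima (2021).

Section 2 defines the problem, Section 3 gives the algorithm, and Section 4 gives its limits. Section 5 treats random flaws. The proofs of the theorems are in three appendices.

## 2. Representing the Problem

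### 2.1. Theories and Repairs

A *domain theory* $\Gamma$ is an acyclic set of propositional clauses, with negation allowed in clause bodies and with one root. Propositions that head no clause are *observable*. An *example* $E$ assigns them truth values, and $\Gamma(E)\in\{-1,1\}$ records whether the root is derivable.

We call $\Gamma$ *tree-like* if no non-observable proposition occurs more than once in the clause bodies. Observables may recur freely. The theory above is tree-like, as is the deep synthetic theory of Koppel et al. As in their *dt-graph*, we view every non-observable proposition, clause and negation as a NAND of its children. With one leaf for each occurrence of an observable, this graph is a tree. An extra edge leads into the root.

A *repair* $\rho=(e,\alpha)$ consists of an edge $e$ and a formula $\alpha$ over the observables. When it is applied, $e$ passes "true" upward whenever $\alpha(E)$ holds, and otherwise behaves as before. Taking $\alpha$ to be constantly true deletes the edge. Taking $\alpha=\neg t$ appends a child computing $t$ beneath it. Thus repairs can delete or add literals and clauses. A new clause with unknown body can also be assembled one literal at a time from a spare clause $P\leftarrow\mathit{false}$.

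We are given a list of candidate repairs. For a set $S$ of candidates, $\Gamma_S$ is the result of applying all of them. Let $n$ be the total size of the theory, the list and the bias defined next.

### 2.2. Bias and Radicality

A *bias* gives each candidate a probability $q(\rho)\in(0,\frac12]$ of being needed. Let $\mu=\sum_\rho q(\rho)$. With logarithms to base 2, the radicality of $S$ is

$$Rad(S)=\sum_{\rho\in S}\log\frac1{q(\rho)}+\sum_{\rho\notin S}\log\frac1{1-q(\rho)}.$$

In Sections 3 and 4 we express the bias through *costs*, which are positive integers $w(\rho)$ with $\sum_\rho2^{-w(\rho)}\le1$. Define

$$R(S)=\sum_{\rho\in S}w(\rho),\qquad R_2(S)=\Big(\sum_{\rho\in S}w(\rho)^2\Big)^{1/2}.$$

The two descriptions nearly agree. Given costs, the bias $q=2^{-w}$ satisfies $R(S)\le Rad(S)\le R(S)+2$. Given a bias, put $\bar\mu=\max(1,\mu)$. The costs $w=\lceil\log(\bar\mu/q)\rceil$ then satisfy $R(S)\le(2+\log\bar\mu)Rad(S)$. We call $R_2(S)$ the *Euclidean radicality*.

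### 2.3. The Objective

The target is $f=\Gamma_S$ for an unknown $S$. The algorithm receives *exemplars* $\langle E,f(E)\rangle$, with the examples drawn independently from an unknown distribution. With probability $1-\delta$ it must output a theory whose error under that distribution is at most $\varepsilon$, where $0<\varepsilon,\delta\le\frac12$. The output need not have the form $\Gamma_{S'}$, and it need not be tree-like.

A *statistical query* of tolerance $\tau$ (Kearns, 1998) specifies a function $\psi(E,y)\in[-1,1]$ and receives $\mathbb E\,\psi(E,f(E))$ to within $\tau$. Answering it by sampling takes about $\tau^{-2}$ exemplars. We therefore measure the work of $Q$ queries by $Q/\tau^2$.

## 3. Revising Arbitrary Flaws

### 3.1. Probes

For each candidate $\rho=(e,\alpha)$, take the OR of the value on $e$ with a new leaf, also called $\rho$. This leaf has value $\alpha(E)$ if $\rho$ is applied and is false otherwise. Push all negations to the leaves and make all gates binary. The result is an AND–OR tree $F$ in which each candidate affects only its own leaf.

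> **Definition**: A *probe* $(v,u,b,T)$ consists of a node $v$ of $F$, a node $u$ in its subtree, a symbol $b\in\{0,1,*\}$, and a set $T$ of candidates. Its value on $E$ is the value at $v$ when exactly the repairs in $T$ are applied and $u$ is clamped to $b$. The symbol $*$ means no clamping.

In the lending theory, one probe asks whether *grant-loan* would hold if *solvent* were assumed. Two probes, one for each clamped value, summarize everything between two nodes, however large that region is.

We give probes binary *names*. By Kraft's inequality, the candidates have a prefix code with lengths $w(\rho)$. A node is named by the codewords of two candidates, possibly equal, and two bits. The bits select the candidates' lowest common ancestor, its left child, its right child, or the root. A probe is named by names for $v$ and $u$, two bits for $b$, and the codewords of $T$, each preceded by a 1, with a final 0. A concatenation of such names can be parsed uniquely.

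Treat probes as $\pm1$-valued. Let $\mathcal F_L$ consist of $\Gamma$ and all products of probes whose names have total length at most $L$. Then $|\mathcal F_L|\le2^{L+1}$, and $\mathcal F_L$ can be listed by parsing all strings of length at most $L$.

### 3.2. The Algorithm

The procedure $\mathit{Fit}(\mathcal F,W,\varepsilon)$ takes a family $\mathcal F$ of functions into $[-1,1]$ and a number $W\ge1$.

(1) Set $\tau=\varepsilon/(8W)$ and $h=0$.

(2) Estimate $\mathbb E[(f-h)\chi]$ to within $\tau$ for every $\chi\in\mathcal F$.

(3) If every estimate is below $3\tau$ in absolute value, output $\operatorname{sign}h$.

(4) Otherwise choose $\chi$ whose estimate has absolute value at least $3\tau$, and let $\sigma$ be the sign of that estimate. Replace $h$ by $h+2\tau\sigma\chi$, clipped to $[-1,1]$, and return to (2).

The output is a Boolean circuit, and so can be written as a domain theory. Our algorithm runs *Fit* on $\mathcal F_L$, with $L=\lceil C(R/d+R_2)\rceil$ and $W=\min(d^{Cd},2^{L+1})$ for a large absolute constant $C$.

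**Theorem 1**: Suppose we are given a tree-like theory, candidates with costs, an integer $d\ge2$, and bounds $R\ge R_2\ge1$ such that $R(S)\le R$ and $R_2(S)\le R_2$. Under every distribution, the algorithm reaches error at most $\varepsilon$ with probability $1-\delta$, using

$$d^{O(d)}\,R\cdot\mathrm{poly}(1/\varepsilon)\log(1/\delta)\ \text{ exemplars}$$

and time

$$2^{O(R/d+R_2)}\,\mathrm{poly}(n,1/\varepsilon,\log(1/\delta)).$$

It can instead use $2^{O(R/d+R_2)}\varepsilon^{-2}$ statistical queries of tolerance $\varepsilon d^{-O(d)}$.

Fix $\varepsilon$ and $\delta$. Taking $d$ near $R/R_2$ gives time $2^{O(R_2)}\mathrm{poly}(n)$, whereas exhaustive search takes $2^{O(R)}\mathrm{poly}(n)$. With equal costs $O(\log n)$ and $k$ flaws, the comparison is as follows.

| Method | Exemplars | Time |
|---|---|---|
| Exhaustive search | $O(k\log n)$ | $n^{O(k)}$ |
| Theorem 1, $2\le d\le\sqrt k$ | $d^{O(d)}k\log n$ | $n^{O(k/d)}$ |
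| Theorem 1, $d\approx\sqrt k$ | $k^{O(\sqrt k)}\log n$ | $n^{O(\sqrt k)}$ |

The proof compresses the target to a formula on $O(d^2)$ probes. It then approximates this formula by a polynomial whose monomials have short names. The algorithm never constructs either object.

## 4. Limits of Revision

### 4.1. A Nearly Matching Lower Bound

The costs $a_1,\dots,a_k$ of any set of repairs satisfy $\sum_i2^{-a_i}\le1$. Every such profile, once doubled, has hard instances.

**Theorem 2**: There is a constant $c>0$ with the following property. Let $a_1,\dots,a_k$ be positive integers with $\sum_i2^{-a_i}\le1$. Let $R$ and $R_2$ be the sum and the Euclidean norm of $(2a_1,\dots,2a_k)$, and let $0<\tau\le\frac12$. Then there are a tree-like theory of size $O(\sum_i2^{a_i})$, a list of deletions with costs, and a known distribution for which the following holds.

Suppose an algorithm makes at most $Q$ statistical queries of tolerance $\tau$. Suppose it reaches error at most $\frac14$ with probability at least $\frac12$ whenever $|S|\le k$, $R(S)\le R$ and $R_2(S)\le R_2$. Then

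$$\frac{Q+1}{\tau^2}\ \ge\ \frac14\,2^{\,c\,(R/\log(1/\tau)+R_2)}.$$

At the tolerance $d^{-O(d)}$ of Theorem 1, this exponent is $\Omega(R/(d\log d)+R_2)$. With equal costs, the work is $n^{\Omega(\sqrt k)}$ at every tolerance.

### 4.2. The Role of the Assumptions

*Tree-likeness.* Define $t_i\leftarrow x_i\wedge\mathit{off}$ for $i\le N$, where the $x_i$ are independent uniform bits and *off* is always false. A chain of exclusive-ors computes $t_1\oplus\dots\oplus t_N$ while using each internal proposition at most twice. Deleting *off* from $k$ clauses gives $\binom Nk$ mutually orthogonal parities. By Lemma B1, $(Q+1)/\tau^2\ge\frac14\binom Nk$. So the square root is lost once internal propositions may be used twice.

*The form of the output.* Take the theory $r\leftarrow x_i\wedge\mathit{off}$, $i\le N$. Choosing $k$ deletions of *off* that make $r$ derivable on a given set of examples is the hitting set problem. Under the exponential time hypothesis, this problem has no algorithm whose polynomial exponent is $o(k)$ (Chen et al., 2006). Fitting every example corresponds to an inverse-polynomial $\varepsilon$. Under the randomized form of the hypothesis, Theorem 1 therefore cannot be strengthened to return $k$ repairs.

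*Statistical queries.* Our algorithm tolerates random label noise of constant rate below $\frac12$, by Kearns's simulation. Conversely, for $m$ a power of two, parity on $m$ inputs has a formula with $m^2$ leaves. Replace each leaf by a copy of the theory in the preceding paragraph. Every parity of $m$ of the $N$ observables is then obtained by $m^2$ deletions. Any noise-tolerant revision algorithm with time $n^{o(\sqrt k)}$ would thus learn sparse noisy parities in time $N^{o(m)}$, which is not known to be possible.

## 5. Revising Random Flaws

The flaws in Theorem 2 are coordinated. In the probabilistic model of Koppel et al., flaws are independent, and this permits a smaller exponent.

For a vector $p$ of probabilities, let $u_E(p)$ be the expected label of $E$ when each repair $\rho$ is applied independently with probability $p(\rho)$. One bottom-up pass through $F$ computes it. Up to rescaling, it is the *flow* through the root used by PTR. A *flow of order $t$* is a function $E\mapsto u_E(p)$, where $p$ is the bias $q$ with at most $t$ entries changed to 0 or 1. We run *Fit* on these functions. Let $\gamma=\log(\sqrt5-1)$.

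**Theorem 3**: Let $\Gamma$ be tree-like, and let $S$ contain each candidate independently with known probability $q(\rho)\le\frac12$. Put $k=\max(2,\mu)$. Let the example distribution be arbitrary but not dependent on $S$. For a suitable $t=O(k^\gamma/(\varepsilon\delta))$, fitting the flows of order $t$ reaches error at most $\varepsilon$ with probability $1-\delta$ over $S$ and the exemplars. It takes time $n^{O(t)}$ and $(k/\delta)^{O(t)}\log n$ exemplars. If every path of the dt-graph has at most $D$ NAND nodes, for fixed $D$, then $t=O((\log k)^D/(\varepsilon\delta))$ suffices.

No other family of functions chosen in advance gives a better exponent for mean-square approximation.

**Theorem 4**: There is a constant $c>0$ with the following property. For every power of two $K$ and every $N\ge16K^2$, there are a tree-like theory of size $O(KN)$, a bias with $K\le\mu\le2K$, and an example distribution such that any linear space $V$ satisfying

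$$\mathbb E_S\min_{v\in V}\mathbb E_E\big(\Gamma_S(E)-v(E)\big)^2\le c$$

has dimension at least $cN^{cK^\gamma}$.

## 6. Conclusions

For tree-like theories, radicality controls the exchange between time and examples, and Euclidean radicality controls the time when examples are plentiful. In the statistical query model, the first bound is tight up to a logarithmic factor in the exponent and the second up to a constant. Two questions remain.

*Random flaws.* Theorem 4 does not apply to methods that adapt their features to the data. We do not know whether independent flaws can be corrected in polynomial time under every fixed distribution.

*Readable output.* Our output combines probes of the original theory, but it does not identify the flawed clauses. It would be useful to know how much of that information can be recovered in the same time.

## Appendix A: Proof of the Upper Bound

We use one published result.

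**Fact A** (Reichardt, 2011, with Beals et al., 2001): Every AND/OR/NOT formula with $s$ leaves, viewed as a $\pm1$-valued function, is within $\frac13$ at every Boolean input of a multilinear polynomial of degree $O(\sqrt s)$.

Theorem 1 follows from three lemmas.

**Lemma A1** (*Compression*): Let $S$ be nonempty. There are distinct probes $z_1,\dots,z_s$, with $s\le5(d^2+1)$, and an AND–OR formula $\Phi$ reading each input once, such that $\Gamma_S=\Phi(z_1,\dots,z_s)$. The probes have names of lengths $\ell_i$ with

$$\sum_i\ell_i^2=O\big(R(S)^2/d^2+R_2(S)^2\big).$$

**Proof of Lemma A1**: Let $\beta=R(S)/d^2$, and scan the leaves in $S$ from left to right. Declare the first a *landmark*. Thereafter, declare a leaf a landmark when the total cost since the previous landmark, including the current leaf, exceeds $\beta$. There are $m\le d^2+1$ landmarks. In any interval of leaves without a landmark, the members of $S$ have total cost at most $\beta$.

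Let $U$ consist of the landmarks and the nodes both of whose child subtrees contain landmarks. The latter are the $m-1$ lowest common ancestors of consecutive landmarks. For $u\in U$, let $u^+$ be the highest ancestor of $u$, possibly $u$ itself, whose subtree contains the same landmarks. The nodes $u^+$ are exactly the root and the children of the non-leaf nodes of $U$.

Let $T_u$ be the set of members of $S$ in the subtree of $u^+$ but not in that of $u$. These sets are disjoint. Each lies in two intervals without landmarks, so $R(T_u)\le2\beta$. Hence

$$\sum_uR(T_u)^2\le2\beta R(S).$$

Write $\mathrm{val}$ for the values in $F$ when $S$ is applied. Let $A_u$ and $B_u$ be the probes $(u^+,u,0,T_u)$ and $(u^+,u,1,T_u)$. The gates of $F$ are monotone, so

$$\mathrm{val}(u^+)=A_u\vee\big(B_u\wedge\mathrm{val}(u)\big).$$

If $u$ is a landmark, then $\mathrm{val}(u)$ is the probe $(u,u,*,\{u\})$. Otherwise it is the AND or the OR of two values $\mathrm{val}(u_1^+)$ and $\mathrm{val}(u_2^+)$. Expanding from the root gives $\Phi$, with $m+2(2m-1)\le5m$ distinct probes as inputs.

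Name a landmark by using it twice, and name any other $u\in U$ by its pair of consecutive landmarks. Name $u^+$ by the pair of its parent, or by the pair of $u$ if $u^+$ is the root. Each landmark then occurs in $O(1)$ probe names. Each probe belonging to $u$ has a name whose length is at most a constant times the sum of $R(T_u)$ and the costs of four landmarks. Therefore $\sum_i\ell_i^2=O(R_2(S)^2+\beta R(S))$. □

**Lemma A2** (*Approximation with costs*): Let $\Phi$ be an AND–OR formula reading each of $s$ inputs once. Let $\ell_1,\dots,\ell_s$ be positive integers with Euclidean norm $\Lambda$. Then $\Phi$ is within $\frac13$ on $\{-1,1\}^s$ of a multilinear polynomial $P$ in which every monomial $\prod_{i\in I}z_i$ satisfies $\sum_{i\in I}\ell_i=O(\Lambda)$ and $|I|=O(\sqrt s)$.

**Proof of Lemma A2**: We use the standard device of simulating costs by parities. Let $m_i$ be the least power of two that is at least $\ell_i+\Lambda/\sqrt s$. Then $\sum_im_i^2\le16\Lambda^2$.

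Replace $z_i$ by the product of a block of $m_i$ new $\pm1$ variables. This product has a formula with $m_i^2$ leaves. By Fact A, the composite formula is within $\frac13$ of a multilinear polynomial $P'$ of degree $O(\Lambda)$.

Let $P(z)$ be the average of $P'$ over all assignments whose block products are $z$. Then $|P-\Phi|\le\frac13$. A monomial containing a nonempty proper part of some block averages to zero. A monomial consisting of the whole blocks indexed by $I$ becomes $\prod_{i\in I}z_i$. Every surviving $I$ therefore has $\sum_{i\in I}m_i=O(\Lambda)$, which gives both bounds. □

**Lemma A3** (*Fitting*): Let $P=\sum_{\chi\in\mathcal F}a_\chi\chi$ with $\sum|a_\chi|\le W$. Suppose that either $|P-f|\le\frac12$ everywhere or $\mathbb E(P-f)^2\le\varepsilon/8$. Then $\mathit{Fit}(\mathcal F,W,\varepsilon)$ makes at most $1/(4\tau^2)$ updates and reaches error at most $\varepsilon$. With probability $1-\delta$, all its estimates can be obtained from $O(\tau^{-4}\log(|\mathcal F|/(\tau\delta)))$ exemplars.

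**Proof of Lemma A3**: Let $r=f-h$. At an update, $\sigma\mathbb E[r\chi]\ge2\tau$. Clipping only moves $h$ toward $f$, so $\mathbb Er^2$ falls by at least $8\tau^2-4\tau^2$. Initially $\mathbb Er^2=1$, which bounds the number of updates.

At termination, $|\mathbb E[r\chi]|<4\tau$ for every $\chi$, so $\mathbb E[rP]<\varepsilon/2$. Suppose that $\mathbb E|r|\ge\varepsilon$. Since $|h|\le1$, we have $rf=|r|$ and $r^2\le2|r|$. Under either hypothesis,

$$|\mathbb E[r(P-f)]|\le\tfrac12\mathbb E|r|.$$

This is immediate in the first case, and follows from Cauchy–Schwarz in the second. It gives $\mathbb E[rP]\ge\varepsilon/2$, a contradiction. So $\mathbb E|r|<\varepsilon$, and $|r|\ge1$ wherever $\operatorname{sign}h$ is wrong.

The last claim follows from Hoeffding's inequality and a union bound, using a fresh sample in each round. □

**Proof of Theorem 1**: If $S$ is empty, take $P=\Gamma$. Otherwise apply Lemma A2 to the formula and name lengths of Lemma A1. Since $\Lambda=O(R/d+R_2)$, every monomial of $P$, evaluated on the probes, belongs to $\mathcal F_L$.

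Let $M$ be the number of monomials. The degree bound gives $M\le(s+1)^{O(\sqrt s)}=d^{O(d)}$. Distinct monomials have distinct concatenated names, so also $M\le2^{L+1}$. By Parseval's identity on $\{-1,1\}^s$ and Cauchy–Schwarz, the absolute values of the coefficients sum to at most $\frac43\sqrt M\le W$.

Lemma A3 now applies. There are $O(W^2/\varepsilon^2)$ rounds, each making at most $2^{L+1}$ estimates. Each member of $\mathcal F_L$ can be evaluated in time $\mathrm{poly}(n,L)$. The time and query bounds follow from $W\le2^{L+1}$. The exemplar and tolerance bounds follow from $W\le d^{Cd}$ and $L=O(R)$. □

## Appendix B: Proof of the Lower Bound

Write $\langle f,f'\rangle=\mathbb E[ff']$. The following argument is standard (Blum et al., 1994; Szörényi, 2009).

**Lemma B1**: Suppose $M$ targets satisfy $|\langle f,f'\rangle|\le\tau^2/2$ pairwise, where $\tau\le\frac12$. If an algorithm reaches error at most $\frac14$ on each with probability at least $\frac12$, using $Q$ queries of tolerance $\tau$, then $(Q+1)/\tau^2\ge M/4$.

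**Proof of Lemma B1**: Let $|\phi|\le1$, and suppose that $m$ targets have $|\langle\phi,f\rangle|\ge\tau$. Add these targets with the signs of their correlations. Cauchy–Schwarz gives $(m\tau)^2\le m+m^2\tau^2/2$, so $m\le2/\tau^2$.

Write a query as $\psi_0(E)+y\psi_1(E)$, and let the oracle answer $\mathbb E\psi_0$ whenever this is within tolerance. Fix the algorithm's coins and follow the run in which every answer has this form. Each query is inconsistent with at most $2/\tau^2$ targets. The final hypothesis has correlation at least $\frac12$ with at most $2/\tau^2$ targets. So the algorithm succeeds on at most $2(Q+1)/\tau^2$ targets. Averaging over the coins gives the lemma. □

**Proof of Theorem 2**: We give one construction and then choose its parameters in two ways.

Some of the indices $1,\dots,k$ are arranged in disjoint *groups*. Each group $g$ has an integer $b_g$ with $1\le b_g\le\min_{i\in g}a_i$, and its own observables $x_{g,\nu}$ for $1\le\nu\le2^{b_g}$. For each $i\in g$, define a proposition $s_i$ by the clauses

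$$s_i\leftarrow x_{g,\nu}\wedge\mathit{off}\qquad(1\le\nu\le2^{b_g}).$$

The candidates delete *off* from one such clause, at cost $2a_i$. These are valid costs, since $\sum_i2^{a_i}2^{-2a_i}\le1$.

A *key* $\theta$ chooses one value $\theta_g$ for each group and makes the corresponding deletion for every $i\in g$. Each key gives an admissible set $S$. When *off* is false, it makes $s_i=x_{g,\theta_g}$.

The groups are placed in *bins* $1,\dots,J$. All groups in bin $j$ have the same size $r_j$, a power of two, and $\sum_j1/r_j=1$. There is then a full binary tree with leaf $j$ at depth $\log r_j$. Put an exclusive-or at each internal node, and expand it as $(y\wedge\neg z)\vee(\neg y\wedge z)$. This gives a formula for $y_1\oplus\dots\oplus y_J$ in which $y_j$ occurs $r_j$ times.

Replace the $l$th occurrence of $y_j$ by

$$\bigvee_{g\text{ in bin }j}\big(\mathit{use}_g\wedge s_{i(g,l)}\big),$$

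where $\mathit{use}_g$ is an observable and $i(g,l)$ is the $l$th member of $g$. Every $s_i$ is used once, so the theory is tree-like. It has the stated size.

In the example distribution, *off* is false and the $x_{g,\nu}$ are independent uniform bits. Independently in each bin $j$, exactly one $\mathit{use}_g$ is true. Group $g$ is chosen with probability $b_g/H_j$, where $H_j$ is the sum of the $b_g$ in that bin. The target $f_\theta$ is the parity of the $J$ selected observables. Thus

$$\langle f_\theta,f_{\theta'}\rangle=\prod_jX_j,\qquad X_j=\frac1{H_j}\sum_{g\text{ in bin }j,\ \theta_g=\theta'_g}b_g.\tag{B}$$

**Choice 1**: *At least $2^{R_2/16}$ orthogonal targets.*

Round each $a_i$ down to a power of two, and let $A\ge R_2/4$ be the Euclidean norm of the rounded values. If some rounded value $b$ exceeds $A/4$, use one bin with one group, consisting of that index, and set $b_g=b$. This gives $2^b$ orthogonal targets.

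Otherwise let $B$ be the power of two in $(A/4,A/2]$. For each power of two $b<B$, let $k_b$ be the number of indices with rounded value $b$. Divide these indices into groups of size $B/b$ with $b_g=b$, discarding the remainder. Then

$$\sum_gb_g\ge\sum_b\Big(\frac{k_bb}{B}-1\Big)b\ge\frac{A^2}B-B\ge B.$$

Take groups in decreasing order of $b_g$. As these values and $B$ are powers of two, some partial sum equals $B$. Give each group taken its own bin. Then $\sum_j1/r_j=1$, and by (B) the $2^B$ targets are orthogonal.

**Choice 2**: *Many weakly correlated targets.*

Let $d$ be the least power of two that is at least $12\ln(2/\tau^2)$, so $d=O(\log(1/\tau))$. Put $A_1=\sum_ia_i=R/2$ and $\lambda=A_1/(8d^2)$.

Suppose the values $a_i>\lambda$ sum to at least $A_1/2$. Then $\sum_ia_i^2\ge\lambda A_1/2$, so $R_2\ge R/(4d)$, and Choice 1 already gives $2^{\Omega(R/d+R_2)}$ targets.

Otherwise, sort the indices with $a_i\le\lambda$ by decreasing value. Cut them into consecutive groups of size $d$, discarding the remainder, and let $b_g$ be the least value in $g$. Every value after the first $d$, including the discarded ones, is at most the $b_g$ of the preceding group. Hence $d\sum_gb_g\ge A_1/2-d\lambda$, which gives $\sum_gb_g\ge3d\lambda$.

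We can therefore fill $d$ bins in turn so that $\lambda\le H_j<2\lambda$. Discard the unused groups, and let $H=\sum_jH_j\ge d\lambda=R/(16d)$.

Fix a key $\theta'$, draw $\theta$ uniformly, and let $Y=\sum_jH_jX_j$. Then

$$\mathbb E\,2^{Y/2}=\prod_g\big(1+2^{-b_g/2}-2^{-b_g}\big)\le\prod_g\tfrac54\le2^{H/3}.$$

By Markov's inequality, $\Pr[Y\ge5H/6]\le2^{-H/12}$. Greedy selection therefore gives at least $2^{H/12}$ keys with $Y<5H/6$ for every pair. For such a pair,

$$2\lambda\sum_j(1-X_j)\ge H-Y>d\lambda/6.$$

By (B), the correlation is at most $\exp(-\sum_j(1-X_j))\le e^{-d/12}\le\tau^2/2$.

In every case, one of the choices supplies $2^{\Omega(R/d+R_2)}$ targets to which Lemma B1 applies. □

## Appendix C: Proofs for Random Flaws

The *average sensitivity* of a Boolean function is the expected number of inputs whose individual reversal changes its value, at a uniformly random point. We use two published bounds.

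**Fact C1** (Boppana, 1989; see also Impagliazzo & Kabanets, 2017): An AND/OR/NOT formula reading each of $m$ variables once has average sensitivity $O(m^\gamma)$.

**Fact C2** (Boppana, 1997): An unbounded fan-in AND/OR circuit of depth $D+1$ and size $m\ge2$, with negations at its inputs, has average sensitivity $O(\log m)^D$.

**Proof of Theorem 3**: Let $\theta$ be the indicator vector of $S$, and fix $E$. The flow is multilinear and $u_E(\theta)=\Gamma_S(E)$. Its Taylor expansion about the bias is

$$\Gamma_S(E)=\sum_T\partial_Tu_E(q)\prod_{\rho\in T}\big(\theta_\rho-q(\rho)\big).$$

Let $P_S(E)$ be the sum of the terms with $|T|\le t$.

The terms are orthogonal as functions of the random set $S$. Let $m_T$ be the mean square of the term for $T$. Let $\pi_\rho$ be the probability that reversing $\theta_\rho$ changes the label of $E$. The sum $\sum_{T\ni\rho}m_T$ is the expected variance of the label given all coordinates except $\rho$. Therefore

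$$\sum_T|T|\,m_T=\sum_\rho4q(\rho)(1-q(\rho))\pi_\rho\le2\sum_\rho2q(\rho)\pi_\rho.$$

To bound the last sum, draw $S$ in two stages. First put each candidate in a set $S'$ independently with probability $2q(\rho)$. Then let $S$ be a uniform subset of $S'$. Given $S'$, the tree $F$ simplifies to a constant or to a read-once formula in at most $|S'|$ uniform bits.

The expected average sensitivity of this formula is exactly $\sum_\rho2q(\rho)\pi_\rho$, because the effect of reversing $\rho$ depends only on the other coordinates. Since $\mathbb E|S'|\le2k$, Fact C1 and Jensen's inequality bound this quantity by $O(k^\gamma)$.

In the bounded-depth case, keep the gates of unbounded fan-in. A NAND is an OR of negations, so the repair leaves on an edge merge into the gate beneath it. Only the edges leading to observables add a level. The simplified formula thus has depth at most $D+1$ and size $O(|S'|)$. Fact C2 and the concavity of $x\mapsto\ln^D(x+e^D)$ give the bound $O((\log k)^D)$.

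Write $I$ for whichever bound applies. For every $E$,

$$\mathbb E_S\big(\Gamma_S(E)-P_S(E)\big)^2=\sum_{|T|>t}m_T=O(I/t).$$

The example distribution does not depend on $S$, so we may average over $E$ and exchange the expectations. Take $t$ to be a sufficiently large multiple of $I/(\varepsilon\delta)$. By Markov's inequality, with probability at least $1-2\delta/3$, both

$$\mathbb E_E(\Gamma_S-P_S)^2\le\varepsilon/8\qquad\text{and}\qquad|S|\le3k/\delta.$$

By multilinearity, $\partial_Tu_E(q)$ is a signed sum of the $2^{|T|}$ flows obtained by setting the entries in $T$ to 0 or 1. Thus $P_S$ is a combination of flows of order $t$. The absolute values of its coefficients sum to at most

$$\sum_{|T|\le t}\ \prod_{\rho\in T}2|\theta_\rho-q(\rho)|\ \le\ (1+2|S|+2\mu)^t\ \le\ \min(9k/\delta,\,5n)^t.$$

Take the last quantity as $W$. There are at most $(2n+1)^t$ flows of order $t$. Lemma A3, with failure probability $\delta/3$, gives the stated bounds. □

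**Proof of Theorem 4**: We use the amplifying tree of Valiant (1984). Let $p=(\sqrt5-1)/2$, so that $p=1-p^2$ and $2p=2^\gamma$. Take a complete binary NAND tree on inputs $z_1,\dots,z_K$, defined by

$$z_j\leftarrow x_{j,i}\wedge\mathit{off}\qquad(1\le i\le N).$$

The $x_{j,i}$ are independent uniform bits and *off* is false. Each occurrence of *off* is deleted with probability $q$, where $(1-q/2)^N=1-p$. This equation gives $1\le Nq\le2$, so $K\le\mu\le2K$. Over random $S$ and $x$, the $z_j$ are independent, and every node of the NAND tree is true with probability $p$.

Call $(x_{j,i})_{i\le N}$ the $j$th *block*. Obtain $x'$ from $x$ by resampling each block independently with probability $\eta=K^{-\gamma}$, keeping $S$ unchanged. Let $\Delta_l$ be the probability that a node at height $l$ has different values on $x$ and $x'$.

A block contains exactly one deletion with probability bounded away from zero, so $\Delta_0=\Omega(\eta)$. A node at height $l$ is true on both examples with probability $p-\Delta_l/2$. Hence

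$$\Delta_{l+1}=2\big(p^2-(p-\Delta_l/2)^2\big)=\Delta_l(2p-\Delta_l/2).$$

It follows that $1/\Delta_{l+1}\le1/(2p\Delta_l)+1$. Since $2p>1$ and $(2p)^{\log K}=1/\eta$, the probability of disagreement at the root is at least an absolute constant $c_0>0$.

Expand $\Gamma_S$ in parities of the $x_{j,i}$. Resampling multiplies the expectation of a parity that meets $b$ blocks by $(1-\eta)^b$. Let $\Pi$ be the orthogonal projection onto the parities that meet more than $c_0/\eta$ blocks, and put $g_S=\Pi\Gamma_S$. From $1-(1-\eta)^b\le\min(1,\eta b)$ we obtain

$$2c_0\le1-\mathbb E[\Gamma_S(x)\Gamma_S(x')]\le c_0+\mathbb E\|g_S\|^2.$$

Thus $\mathbb E\|g_S\|^2\ge c_0$.

The function $\Gamma_S$ depends only on observables whose clauses are repaired in $S$. For independent draws $S$ and $S'$, therefore, $\langle g_S,g_{S'}\rangle=0$ unless $S\cap S'$ meets at least $t=\lfloor c_0/\eta\rfloor+1$ blocks. Since $\|g_S\|\le1$,

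$$\mathbb E\langle g_S,g_{S'}\rangle^2\le(KNq^2)^t\le(4K/N)^t\le N^{-t/2}.$$

The left side is the squared Frobenius norm of the matrix $G=\mathbb E[g_Sg_S^{\top}]$, written in the parity basis.

Now suppose that the mean squared distance from $\Gamma_S$ to $V$ is at most $c_0/2$. The same then holds for $g_S$ and $\Pi V$. If $\Pi'$ is the orthogonal projection onto $\Pi V$, Cauchy–Schwarz gives

$$c_0/2\le\mathbb E\|\Pi'g_S\|^2=\operatorname{tr}(\Pi'G)\le\sqrt{\dim V}\;N^{-t/4}.$$

Hence $\dim V\ge(c_0^2/4)\,N^{c_0K^\gamma/2}$. □
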